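# Symmetric twirling without communication requires a shared permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distant parties, holding $n$ systems each of dimensions $d_A,d_B\ge2$, can symmetrize their joint state by applying the same random permutation. We show that without communication there is no other way, even with arbitrary finite-dimensional shared entanglement. Put $d=d_Ad_B$. A protocol with diamond-norm error $\varepsilon$ is $O(\varepsilon^{1/32}\log d)$-close, independently of $n$, to one in which both parties measure the same permutation on their resource and apply it. For fixed dimensions and sufficiently small fixed $\varepsilon>0$, the optimal resource therefore has $2n\log d-\frac{d^2-1}{2}\log n+O(1)$ qubits or bits per party. Exact twirling from a maximally entangled state needs a strictly larger rate. With quantum communication and no shared resource, the cost at error at most $1/100$ is $2n\log\min(d_A,d_B)+O(1)$ qubits.

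## 1 Introduction

Many protocols for entanglement distillation and key distribution begin by making a state of $n$ pairs permutation invariant. Suppose that the parties $A$ and $B$ hold $\mathcal H_A^{\otimes n}$ and $\mathcal H_B^{\otimes n}$, where $\mathcal H_A=\mathbb C^{d_A}$, $\mathcal H_B=\mathbb C^{d_B}$ and $d=d_Ad_B$. The standard tool is the symmetric twirl
$$\overline{\mathcal U}=\frac1{n!}\sum_{\pi\in S_n}\mathcal U_{A,\pi}\otimes\mathcal U_{B,\pi},$$
where each factor is conjugation by the unitary $U^\pi$ permuting the local systems.

Boche, Janßen and Saeedinaeeni [1] replaced the uniform distribution on $S_n$ by a weighted design and placed the optimal randomness rate between $\log d$ and $4\log d$. They found this expensive and called for more efficient protocols. Their discussion takes for granted that $A$ and $B$ have to agree on a permutation. We ask whether they do.

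The answer is not evident. In a single laboratory, a quantum source of randomness can have quadratically smaller dimension than a classical one, as happens for dephasing [2]. Distant parties might use entanglement to a similar effect, with no permutation ever being selected.

In Section 2 we rule this out for non-communicating parties with a finite-dimensional resource, whenever $d_A,d_B\ge2$. The main difficulty is to obtain an error bound independent of $n$. One run reveals only $O(n)$ bits about a permutation. Reading it off directly therefore takes about $\log n$ runs, each of which disturbs the resource.

In Section 3 we determine the optimal resource at small fixed error up to $O(1)$ qubits. We also show that zero error is strictly more expensive for maximally entangled resources, and that quantum communication changes the answer.

*Related work:* The bounds in [1] apply to mixtures of permutations. Wakakuwa [3] studies the symmetrization of a fixed state. Girard and Levick [4] determine how many unrestricted unitaries a twirl needs in one laboratory. Channels implementable with shared entanglement and no communication were studied by Beckman, Gottesman, Nielsen and Preskill [5]. We know of no earlier description of all such implementations of $\overline{\mathcal U}$.

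One step of our proof rounds almost compatible measurements to a single measurement. Such steps are central to entangled-prover tests [6], and a dimension-independent one is known for the low-degree test over large fields [7]. Ours adapts Kun's expander decomposition [8], whose matrix analogue is due to Alekseev, Liu and Thom [9]. We claim no novelty for that method. The Appendix proves the quantitative version we need.

## 2 Rigidity of local twirling protocols

All Hilbert spaces are finite-dimensional, $d_A,d_B\ge2$, and $\log$ has base 2. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and unnormalized Hilbert–Schmidt norms, and $|T|^2=T^*T$. For binary words, $|y|$ is the Hamming weight and $U^\pi|y\rangle=|\pi y\rangle$. In this section and the Appendix, $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Definition 1.** A *local protocol* consists of a state $\psi$ on $\mathcal K_A\otimes\mathcal K_B$, a channel $\mathcal A$ from $\mathcal H_A^{\otimes n}\otimes\mathcal K_A$ to $\mathcal H_A^{\otimes n}$, and a corresponding channel $\mathcal B$. It implements
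$$\Lambda=(\mathcal A\otimes\mathcal B)(\,\cdot\otimes\psi).$$
Its *size* is $\min(\dim\mathcal K_A,\dim\mathcal K_B)$ and its *error* is $\|\Lambda-\overline{\mathcal U}\|_\diamond$. It is *$\varepsilon$-conserving* if $\|\Lambda^*(G)-G\|\le\varepsilon\|G\|$ for every $G$ commuting with all $U^\pi\otimes U^\pi$.

The state $\psi$ may be mixed, so shared randomness is included. A protocol with error at most $\varepsilon$ is $\varepsilon$-conserving. For a distribution $q$ on $S_n$, put $\overline{\mathcal U}_q=\sum_\pi q(\pi)\,\mathcal U_{A,\pi}\otimes\mathcal U_{B,\pi}$.

**Theorem 2.** *There is an absolute constant $c\ge1$ with the following property. Let $0\le\varepsilon\le1$ and $\delta=c\,\varepsilon^{1/32}\log d$. For every $\varepsilon$-conserving local protocol there are POVMs $\{M_\pi\}$ on $\mathcal K_A$ and $\{M'_\pi\}$ on $\mathcal K_B$, indexed by $S_n$, such that:*

*(a) Each party approximately measures and permutes:*
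$$\Big\|(\mathcal A\otimes\mathrm{id}_{\mathcal K_B})(\,\cdot\otimes\psi)-\sum_\pi\mathcal U_{A,\pi}(\cdot)\otimes\operatorname{tr}_{\mathcal K_A}(M_\pi\psi)\Big\|_\diamond\le\delta,$$
*and likewise for $\mathcal B$ and $\{M'_\pi\}$.*

*(b) The outcomes agree: $\sum_\pi\operatorname{tr}\psi(M_\pi\otimes M'_\pi)\ge1-\delta$.*

*(c) The distribution $q(\pi)=\operatorname{tr}\psi(M_\pi\otimes1)$ satisfies $\|\Lambda-\overline{\mathcal U}_q\|_\diamond\le\delta$.*

We first state the rounding result used in the proof. For each $y\in\mathbb F_2^n$, let $\{N^y_a\}_{a\in\mathbb F_2^n}$ be a projective measurement on a space $\mathcal K$. In expectations, $y$ and $z$ are independent and uniform. With independent uniform signs $s_a$, define
$$u=\sum_as_aN^y_a,\qquad \Phi_y(X)=\sum_aN^y_aXN^y_a,\qquad\Phi=\mathbb E\,\Phi_y .$$
The failures of commutativity, additivity and weight preservation are measured by $D=D_1+D_2+D_3$, where
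$$D_1=\mathbb E\sum_{a,b}\big|[N^y_a,N^z_b]\big|^2,\qquad D_2=\mathbb E\sum_{a,b}\big|(N^y_a-N^{y+z}_{a+b})N^z_b\big|^2,\qquad D_3=\mathbb E\sum_{|a|\ne|y|}N^y_a .$$
Note that $0\le D\le9$. For $\rho\ge0$ put
$$\operatorname{err}(\rho)=\min\Big\{\sum_{\pi\in S_n}\mathbb E\operatorname{tr}\rho_\pi(1-N^y_{\pi y})\ :\ \rho_\pi\ge0,\ \sum_\pi\rho_\pi=\rho\Big\}.$$

**Proposition 3.** *Let $\beta>0$. If a state $\sigma$ satisfies $\mathbb E\|u\sigma u-\sigma\|_1\le\beta$ and $\operatorname{tr}\sigma D\le\beta$, then $\operatorname{err}(\sigma)\lesssim\beta^{1/8}$.*

The proof is in the Appendix.

*Proof of Theorem 2.* Assume $\varepsilon>0$. The case $\varepsilon=0$ then follows by compactness of the set of POVMs. Put $\eta=\sqrt{2\varepsilon}$.

**Step 1: an intertwining relation.** On $\mathcal H_B$ let $\Pi_1=|1\rangle\langle1|$ and $\Pi_0=1-\Pi_1$, and set $\Pi_a=\bigotimes_i\Pi_{a_i}$. Feeding $|y\rangle$ into $\mathcal B$ and measuring $\{\Pi_a\}$ defines a POVM on $\mathcal K_B$.

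Enlarge $\mathcal K_B$ to a space $\mathcal K$ by adding a purification of $\psi$ and one pure ancilla. By Naimark's theorem, all these POVMs become projective measurements $\{N^y_a\}$ on $\mathcal K$. It suffices to prove (a) for the resulting pure state $\psi$, whose marginal on $\mathcal K$ we call $\sigma$.

Let $V$ be a Stinespring isometry of $\mathcal A$ with environment $E$, where $\dim E\ge n!\dim\mathcal K$. Define
$$J\varphi=(V\otimes1)(\varphi\otimes\psi)\in\mathcal H_A^{\otimes n}\otimes E\otimes\mathcal K .$$
For every unit vector $\varphi$, the marginal of $J\varphi$ on $\mathcal K$ is $\sigma$.

For a unitary $w$ on $\mathcal H_A$, define the unitaries
$$w^a=\bigotimes_iw^{a_i},\qquad\Gamma_y(w)=\sum_aw^a\otimes N^y_a .$$
The operator $G=\sum_aw^a\otimes\Pi_a$ is the $n$-th tensor power of a controlled gate, so it is permutation invariant. Compressing $\Lambda^*(G)-G$ to the input $|y\rangle$ of $B$ gives $\|J^*\Gamma_y(w)J-w^y\|\le\varepsilon$. Hence
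$$\|\Gamma_y(w)J-Jw^y\|\le\eta\qquad\text{for all }y,w.\tag{1}$$

For a unit vector $v\in\mathcal H_A$, apply conservation to $|v\rangle\langle v|^{\otimes n}\otimes1$. It follows that $Jv^{\otimes n}$ is within $\eta$ of $v^{\otimes n}\otimes\xi'$ for some unit vector $\xi'$. By Uhlmann's theorem, $\xi'$ is within $\eta$ of a purification $\xi_v\in E\otimes\mathcal K$ of $\sigma$. Thus
$$\|Jv^{\otimes n}-v^{\otimes n}\otimes\xi_v\|\le2\eta.\tag{2}$$

**Step 2: decoupling.** Let $\mathsf X,\mathsf Z$ act as the Pauli matrices on $\mathbb C^2=\operatorname{span}\{|0\rangle,|1\rangle\}\subset\mathcal H_A$ and as the identity on its complement. By (1) and (2),
$$\Big\|J|y\rangle-\sum_a|a\rangle\otimes N^y_a\xi_0\Big\|\le3\eta.\tag{3}$$
Take marginals on $\mathcal K$ and use that $u$ commutes with $\Phi_y(\sigma)$. This gives
$$\|\Phi_y(\sigma)-\sigma\|_1\le6\eta,\qquad\|u\sigma u-\sigma\|_1\le12\eta.\tag{4}$$

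Let $\tau$ be the maximally mixed state on $(\mathbb C^2)^{\otimes n}$ and let $\rho=\operatorname{tr}_EJ\tau J^*$. Tracing out $E$ from the second vector in (3) gives the image of $\sigma$ under the isometry $\sum_a|a\rangle\otimes N^y_a$. Replace $\sigma$ by $\Phi_y(\sigma)$ and average over $y$. We find that $\rho$ is within $12\eta$, in trace norm, of
$$\rho_1=\mathbb E\sum_a|a\rangle\langle a|\otimes N^y_a\sigma N^y_a .$$

Repeat the argument with $v=|+\rangle$ and $w=\mathsf Z$. Then $\rho$ is also within $12\eta$ of the state $\rho_2$ obtained from $\rho_1$ by replacing $|a\rangle$ with $\mathsf Z^a|+\rangle^{\otimes n}$. Dephasing in the standard basis fixes $\rho_1$ and sends $\rho_2$ to $\tau\otimes\Phi(\sigma)$. Therefore
$$\|\rho-\tau\otimes\sigma\|_1\lesssim\eta.\tag{5}$$

**Step 3: the hypotheses of Proposition 3.** Let $\Theta$ be either of the operators
$$\Gamma_y(\mathsf X)\Gamma_z(\mathsf Z)-\Gamma_{y+z}(\mathsf X)\Gamma_z(\mathsf X\mathsf Z),\qquad \Gamma_y(\mathsf X)\Gamma_z(\mathsf Z)-(-1)^{y\cdot z}\Gamma_z(\mathsf Z)\Gamma_y(\mathsf X).$$
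Then $\|\Theta\|\le2$. The Pauli relations and (1) give $\|\Theta J\sqrt\tau\|_2\le4\eta$.

On $(\mathbb C^2)^{\otimes n}\otimes\mathcal K$ write $\Theta=\sum_{a,b}\mathsf X^a\mathsf Z^b\otimes\Theta_{ab}$. Orthogonality of the Pauli operators and (5) yield
$$\sum_{a,b}\|\Theta_{ab}\sqrt\sigma\|_2^2=\operatorname{tr}|\Theta|^2(\tau\otimes\sigma)\lesssim\eta .$$
In the first case $\Theta_{ab}=(N^y_a-N^{y+z}_{a+b})N^z_b$, so $\operatorname{tr}\sigma D_2\lesssim\eta$.

In the second case $\Theta_{ab}=N^y_aN^z_b\pm N^z_bN^y_a$. Multiplying on the left by $1-N^z_b$ shows that
$$\sum_{a,b}\|N^z_bN^y_aN^z_b\sqrt\sigma\|_2^2\ge1-O(\eta).$$
The left side equals $\operatorname{tr}T\Phi_z(\sigma)$ for the contraction $T=\sum_{a,b}(N^z_bN^y_a)^*N^y_aN^z_b$. By (4),
$$\sum_{a,b}\|[N^y_a,N^z_b]\sqrt\sigma\|_2^2=2-2\operatorname{Re}\operatorname{tr}T\sigma\lesssim\eta,$$
so $\operatorname{tr}\sigma D_1\lesssim\eta$.

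Finally, conservation of $1\otimes\sum_{|a|=|y|}\Pi_a$ gives $\operatorname{tr}\sigma D_3\le\varepsilon$. Proposition 3 now provides a decomposition $\sigma=\sum_\pi\sigma_\pi$ with
$$\zeta:=\sum_\pi\mathbb E\operatorname{tr}\sigma_\pi(1-N^y_{\pi y})\lesssim\varepsilon^{1/16}.$$
Since $\psi$ purifies $\sigma$, there is a POVM on $\mathcal K_A$ with $\operatorname{tr}_{\mathcal K_A}(M_\pi\psi)=\sigma_\pi$.

**Step 4: arbitrary quantum inputs.** All purifications of $\sigma$ in $E\otimes\mathcal K$ differ by a unitary on $E$. We can therefore write $\xi_0=\sum_\pi\chi_\pi$, where the $\chi_\pi$ have orthogonal supports in $E$ and marginals $\sigma_\pi$ on $\mathcal K$. The isometry
$$\widetilde J\varphi=\sum_\pi U^\pi\varphi\otimes\chi_\pi$$
dilates the second channel in (a). Since $U^\pi w^y=w^{\pi y}U^\pi$,
$$(\Gamma_y(w)\widetilde J-\widetilde Jw^y)\varphi=\sum_\pi(\Gamma_y(w)-w^{\pi y})\big(U^\pi\varphi\otimes(1-N^y_{\pi y})\chi_\pi\big).$$
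The summands are orthogonal, so the squared norm has mean at most $4\zeta\|\varphi\|^2$.

For a state $\omega$ on $\mathcal H_A^{\otimes n}$ put
$$g(\omega)=\|(J-\widetilde J)\sqrt\omega\|_2,\qquad\mathcal R_w(\omega)=\mathbb E\,w^y\omega(w^y)^*.$$
We have $g(\mathcal R_w\omega)^2=\mathbb E\|(J-\widetilde J)w^y\sqrt\omega\|_2^2$. The preceding estimate, (1) and Minkowski's inequality give
$$|g(\mathcal R_w\omega)-g(\omega)|\le\eta+2\sqrt\zeta.\tag{6}$$

For $1\le j\le\lceil\log d_A\rceil$, let $w_j$ multiply a basis vector by $-1$ if the $j$-th binary digit of its index is 1. The composition of the $\mathcal R_{w_j}$ dephases every system in the standard basis. Their Fourier conjugates dephase in the Fourier basis. Together, these maps send every state to the maximally mixed state.

Apply (6) along this sequence of maps, starting once from $\omega$ and once from $|0\rangle\langle0|^{\otimes n}$. For the latter state $g\le2\eta$, by (2). Hence
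$$\|J-\widetilde J\|=\max_\omega g(\omega)\le2\eta+4\lceil\log d_A\rceil(\eta+2\sqrt\zeta).$$
The distance in (a) is at most twice this. The same argument applies with the parties exchanged, so (a) holds with some $\delta_0\lesssim\varepsilon^{1/32}\log d$.

**Step 5: agreement.** Replace the two local channels one after the other. By (a), $\Lambda$ is within $2\delta_0$ of
$$\sum_{\pi,\pi'}\operatorname{tr}\psi(M_\pi\otimes M'_{\pi'})\;\mathcal U_{A,\pi}\otimes\mathcal U_{B,\pi'} .$$
The projection onto pairs of equal binary words is permutation invariant. Using the input $|y\rangle|y\rangle$, we obtain $\Pr[\pi y\ne\pi'y]\le\varepsilon+2\delta_0$. Distinct permutations differ on at least half of all words, so $\Pr[\pi\ne\pi']\le2\varepsilon+4\delta_0$. This proves (b) and (c). ∎

## 3 Consequences for the cost of symmetrization

### Entanglement gives no saving

Let $\nu_{n,d}=\sum_\lambda f_\lambda^2$. The sum runs over partitions of $n$ with at most $d$ rows, and $f_\lambda$ is the dimension of the corresponding irreducible representation of $S_n$. By Schur–Weyl duality, $\nu_{n,d}$ is the dimension of the span of the permutation operators on $(\mathbb C^d)^{\otimes n}$. For fixed $d$, Regev [10] proved that $\nu_{n,d}\sim c_d\,d^{2n}n^{-(d^2-1)/2}$ with $c_d>0$.

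**Theorem 4.** *Let $0<\varepsilon\le1$, let $\delta$ be as in Theorem 2, and let $k$ be the least size of a local protocol with error at most $\varepsilon$. Then*
$$(1-2\delta)\,\nu_{n,d}\le k\le\lceil64\,\nu_{n,d}/\varepsilon^2\rceil .$$
*The upper bound is achieved with a classical, not necessarily uniform, shared key. In particular, for fixed $d$ and $\varepsilon$ with $\delta<1/2$,*
$$\log k=2n\log d-\tfrac{d^2-1}{2}\log n+O(1).$$

*Proof.* Suppose $\dim\mathcal K_B=k$. Then
$$\operatorname{tr}\psi(M_\pi\otimes M'_\pi)\le q(\pi)\|M'_\pi\|,\qquad\|M'_\pi\|\le1,\qquad\sum_\pi\|M'_\pi\|\le k .$$
By Theorem 2(b), some set $X$ of at most $k$ permutations has $q(X)\ge1-\delta$.

Choose one copy of each irreducible representation in $(\mathbb C^d)^{\otimes n}$. Let $\phi_\lambda$ maximally entangle it with its own subspace of a reference system, and put $\phi=\nu_{n,d}^{-1/2}\sum_\lambda f_\lambda\phi_\lambda$. By Schur's lemma, the twirl of $\phi$ is maximally mixed on a space of dimension $\nu_{n,d}$.

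Consider the projection onto the span of the images of $\phi$ under $X$. It has probability at most $k/\nu_{n,d}$ after $\overline{\mathcal U}$, and at least $1-\delta$ after $\overline{\mathcal U}_q$. By Theorem 2(c), these probabilities differ by at most $(\delta+\varepsilon)/2\le\delta$. This proves the lower bound.

The upper bound is a routine application of the following theorem of Batson, Spielman and Srivastava [11]. Given real vectors $v_i$ spanning a space of dimension $\nu$, and $0<t<1$, there are weights $s_i\ge0$, at most $\lceil\nu/t^2\rceil$ of them nonzero, with
$$(1-t)^2\sum v_iv_i^{\mathsf T}\le\sum s_iv_iv_i^{\mathsf T}\le(1+t)^2\sum v_iv_i^{\mathsf T}.$$
Apply this to the vectorized permutation matrices with $t=\varepsilon/8$, and normalize the weights to a distribution $q$. Comparing Choi matrices shows that $\overline{\mathcal U}_q-(1-4t)\overline{\mathcal U}$ is completely positive. Hence the error is at most $8t=\varepsilon$. ∎

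### Exact twirling from a maximally entangled state

At zero error, Theorem 2 transfers arithmetic obstructions from sets of permutations to entangled protocols. For sets of permutations, such divisibility arguments appear in [12, 13].

**Theorem 5.** *Suppose that a local protocol has error zero and uses a maximally entangled state of Schmidt rank $k$. Then $k$ is divisible by every multinomial coefficient $\binom{n}{n_1,\dots,n_{d^2}}$. For fixed $d$ and $n\to\infty$,*
$$\frac{\log k}{n}\ge\Big(1+\frac12+\dots+\frac1{d^2-1}\Big)\log e-o(1).$$

The constant is strictly larger than $2\log d$. For pairs of qubits it is about $4.79$, compared with $4$. The theorem also covers a uniform key with $k$ values, since such a key can be measured from the state. As $n(n-1)$ divides $k$, no finite number of EPR pairs suffices when $n\ge3$.

*Proof.* With $\delta=0$, Theorem 2(b) gives $M_\pi^{\mathsf T}M'_{\pi'}=0$ for $\pi\ne\pi'$. Summing over either index shows that $M_\pi^{\mathsf T}=M_\pi^{\mathsf T}M'_\pi=M'_\pi$. These operators are thus projections, and each $kq(\pi)$ is an integer.

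Put $b=d^2$, and take words $x,x'\in[d]^n$ with joint letter counts $n_1,\dots,n_b$. By Theorem 2(c),
$$q\{\pi:\pi x=x,\ \pi x'=x'\}=\langle x|\,\overline{\mathcal U}(|x\rangle\langle x'|)\,|x'\rangle=\binom{n}{n_1,\dots,n_b}^{-1}.$$
This proves the divisibility.

Let $p\ge b$ be a prime not dividing $(n+1)\cdots(n+b-1)$. Then $n=ap+s$ with $0\le s\le p-b$. For $j=\min(a,b-1)$ we have $jp+s\le b(p-1)$, so $jp+s$ is a sum of $b$ integers in $[0,p-1]$. Add $(a-j)p$ to one of them. By Legendre's formula, $p^j$ divides the resulting multinomial coefficient.

The excluded primes contribute $O_d(\log n)$ to the following sum, so
$$\ln k\ge\sum_{j=1}^{b-1}\ \sum_{p\le n/j}\ln p-O_d(\log n).$$
The prime number theorem completes the proof. ∎

### Quantum communication

Let $d_0=\min(d_A,d_B)$. The party with the smaller systems can send them over and receive them back after the twirl. This needs no shared resource and $2\lceil n\log d_0\rceil$ qubits, a rate at most half of that in Theorem 4. The sender never needs to know the permutation. This protocol is optimal up to a constant number of qubits.

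**Theorem 6.** *Suppose that the parties have a resource of size $k$ and exchange $Q$ qubits in total, in any number of rounds. If they implement $\overline{\mathcal U}$ with error at most $1/100$, then*
$$Q+\log k\ge2n\log d_0-7 .$$

The proof is a one-shot version of an argument of Christandl and Winter for states on the symmetric subspace [14]. Inequality (7) below is a special case of the inequality in [15].

*Proof.* Let $X\cong Y$ and $E$ be Hilbert spaces, and let $F$ swap $X$ and $Y$. Every projection $P$ on $X\otimes E$ satisfies
$$\|PFP\|\le\|\operatorname{tr}_EP\|.\tag{7}$$
Indeed, let $\alpha_i=\sum_e\alpha_{ie}\otimes|e\rangle$ be an orthonormal basis of its range. For $v=\sum_i\alpha_i\otimes y_i$ and $v'=\sum_j\alpha_j\otimes y'_j$,
$$\langle v,Fv'\rangle=\sum_{i,j,e}\langle\alpha_{ie},y'_j\rangle\langle y_i,\alpha_{je}\rangle .$$
Now use Cauchy–Schwarz and $\sum_{i,e}|\alpha_{ie}\rangle\langle\alpha_{ie}|=\operatorname{tr}_EP$.

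By restricting the larger input and locally mapping its output back to that subspace, we may assume $d_A=d_B=d_0$. Let each party maximally entangle its input with a local reference. Call the two systems, references included, $X$ and $Y$. Each has dimension $m=d_0^{2n}$. The ideal output is supported on the symmetric subspace of $X\otimes Y$ and has a maximally mixed marginal on $X$.

Purify the resource on the side of larger dimension, and dilate all local operations. The final vector $\Psi$ has Schmidt rank at most $K=2^Qk$ across $XE_A:YE_B$. It satisfies
$$\langle\Psi,F\Psi\rangle\ge0.99,\qquad\|\Psi_X-1/m\|_1\le0.01 .$$

Obtain $\Psi'$ by projecting out the eigenvalues of $\Psi_X$ above $2/m$. Then $\|\Psi-\Psi'\|\le1/10$, and the Schmidt rank does not increase. Let $P$ be the spectral projection of $\Psi'_{XE_A}$ for eigenvalues at least $1/(16K)$. Then $\|\Psi'-P\Psi'\|\le1/4$ and $\|\operatorname{tr}_{E_A}P\|\le32K/m$. By (7),
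$$32K/m\ge\langle P\Psi',FP\Psi'\rangle\ge0.99-2(0.1+0.25)>1/4 .$$
Thus $K\ge m/128$. ∎

## 4 Conclusion

For non-communicating parties with $d_A,d_B\ge2$, the restriction to weighted designs in [1] loses nothing. Every accurate protocol with a finite-dimensional resource is close to one that uses a shared permutation, with an error bound independent of the block length. A better rate at vanishing error requires communication or a weaker task.

We have not optimized the exponent $1/32$. The optimal zero-error rate and the full trade-off between entanglement and communication are not determined here.

## Appendix: Rounding to a permutation-valued measurement

We use the notation preceding Proposition 3. The function $\operatorname{err}$ is positively homogeneous, subadditive and bounded by the trace. The map $\Phi(X)=\mathbb E\,uXu$ is a unital channel. It is an average of orthogonal projections on Hilbert–Schmidt space, so $0\le\Phi\le1$ there.

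For an operator $C$ between direct sums of copies of $\mathcal K$, on which $u$ acts diagonally, put
$$\mathcal E(C)=\tfrac12\,\mathbb E\|uC-Cu\|_2^2 .$$
Then $\sqrt{\mathcal E}$ is a seminorm. For operators on $\mathcal K$ we have $\mathcal E(C)=\langle C,(1-\Phi)C\rangle\le\|C\|_2^2$. We use two standard facts.

**(i)** If $X,Y$ are Hermitian and $f$ is $L$-Lipschitz, then $\|f(X)-f(Y)\|_2\le L\|X-Y\|_2$. This follows by expanding in the two eigenbases. In particular, $\mathcal E(f(X))\le L^2\mathcal E(X)$.

**(ii)** (Connes' level-set argument [16].) The projections $Q_t=\mathbf 1[CC^*>t]$ satisfy
$$\int_0^\infty Q_t\,dt=CC^*,\qquad\int_0^\infty\mathcal E(Q_t)\,dt\le2\|C\|_2\sqrt{\mathcal E(C)} .$$
To see this, work in an eigenbasis of $|C^*|$ with eigenvalues $\lambda_i$. The second integral equals $\frac12\mathbb E\sum|u_{ij}|^2|\lambda_i^2-\lambda_j^2|$. By Cauchy–Schwarz this is at most $\|C\|_2\sqrt{2\mathcal E(|C^*|)}$. Applying (i) to the Hermitian dilation of $C$ gives $\mathcal E(|C^*|)\le2\mathcal E(C)$.

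The first lemma shows that a projection with small $\mathcal E$ is close to an operator with much smaller $\mathcal E$, provided it carries little weight of $D$. Write $D^{(\ell)}=\sum_{j=0}^{\ell-1}\Phi^j(D)$.

**Lemma 7.** *Let $P$ be a projection, $\ell\ge1$ and $e=(\ell\operatorname{tr}P\operatorname{tr}PD^{(\ell)})^{1/2}$. Then*
$$\|\Phi^\ell P-P\|_2^2\le4\mathcal E(P)+16e,\qquad\mathcal E(\Phi^\ell P)\le2^{-\ell}\mathcal E(P)+4e .$$

*Proof.* For $0\le X\le1$ put
$$Y=\Phi_y\Phi_zX,\qquad Y'=\Phi_{y+z}\Phi_zX,\qquad S=X-\Phi_yX-\Phi_zX-\Phi_{y+z}X .$$
Compare the Kraus operators $N^y_aN^z_b$ and $N^{y+z}_{a+b}N^z_b$. Cauchy–Schwarz gives
$$\mathbb E\|Y-Y'\|_1\le2(\operatorname{tr}X\operatorname{tr}XD_2)^{1/2}.$$

Since $\langle Y,\Phi_yX\rangle=\langle Y,X\rangle$ and $\langle Y,\Phi_zX\rangle=\|Y\|_2^2$,
$$0\le\|S+2Y\|_2^2=\|S\|_2^2-4\langle Y,\Phi_{y+z}X\rangle\le\|S\|_2^2-4\langle Y,X\rangle+4\|Y-Y'\|_1 .$$
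The last step uses that $X-\Phi_{y+z}X$ is a contraction orthogonal to $Y'$.

The words $y,z,y+z$ are pairwise independent. Hence $\mathbb E\|S\|_2^2=\langle X,(1-3\Phi+6\Phi^2)X\rangle$ and $\mathbb E\langle Y,X\rangle=\langle X,\Phi^2X\rangle$. Consequently
$$\langle X,(1-\Phi)(1-2\Phi)X\rangle\ge-8(\operatorname{tr}X\operatorname{tr}XD)^{1/2}.\tag{8}$$

The numbers $m_j=\langle P,\Phi^j(1-\Phi)P\rangle$ are nonnegative and nonincreasing. Applied to $X=\Phi^jP$, inequality (8) gives
$$m_{2j+2}\le m_{2j+1}\le\tfrac12m_{2j}+4e_j,\qquad e_j=(\operatorname{tr}P\operatorname{tr}P\Phi^j(D))^{1/2}.$$
Since $\sum_{j<\ell}e_j\le e$, we obtain $m_{2\ell}\le2^{-\ell}m_0+4e$. This is the second claim.

Summing the recursion gives $\sum_{j<\ell}m_{2j}\le2m_0+8e$. The first claim follows from
$$\|\Phi^\ell P-P\|_2^2\le\langle P,(1-\Phi^\ell)P\rangle=\sum_{j<\ell}m_j\le2\sum_{j<\ell}m_{2j}.\qquad∎$$

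The next lemma shows that a projection which cannot be split cheaply is described by one permutation. Fix $\gamma=1/400$.

**Lemma 8.** *Let $Q$ be a projection and $W\ge D$. Suppose that every projection $P\le Q$ with $\operatorname{tr}P\le\frac12\operatorname{tr}Q$ satisfies*
$$\gamma\operatorname{tr}P\le\mathcal E(P)+\operatorname{tr}PW .$$
*Then $\operatorname{err}(Q)\lesssim\mathcal E(Q)+\operatorname{tr}QW$.*

*Proof.* Assume $Q\ne0$. Put $\rho=Q/\operatorname{tr}Q$ and $\theta=(\mathcal E(Q)+\operatorname{tr}QW)/\operatorname{tr}Q$. We may assume that $\theta$ is below a small absolute constant, since otherwise $\operatorname{err}(Q)\le\operatorname{tr}Q$ suffices.

Let $v$ be an independent copy of $u$. Split $Q=Q_++Q_-$ according to the nonnegative and negative eigenvalues of $QvQ$. Then
$$\|Q_+-Q_--vQ\|_2^2=2\operatorname{tr}Q-2\operatorname{tr}|QvQ|\le2\operatorname{tr}Q-2\operatorname{tr}(QvQ)^2=\|[v,Q]\|_2^2 .$$
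Also $[u,vQ]=[u,v]Q+v[u,Q]$ and $\mathbb E|[u,v]|^2=D_1$. It follows that $\mathbb E_v\mathcal E(Q_\pm)\lesssim\theta\operatorname{tr}Q$.

Let $Q'$ be whichever of $Q_\pm$ has smaller rank. The hypothesis gives $\mathbb E_v\operatorname{tr}Q'\lesssim\theta\operatorname{tr}Q$. Since $|\operatorname{tr}Qv|\ge\operatorname{tr}|QvQ|-2\operatorname{tr}Q'$,
$$\mathbb E\sum_a(\operatorname{tr}\rho N^y_a)^2=\mathbb E_v(\operatorname{tr}\rho v)^2\ge1-O(\theta).$$
Let $f(y)$ be a most likely outcome of $N^y$ in $\rho$, and put $e_y=\|(1-N^y_{f(y)})\sqrt\rho\|_2$. Then $\mathbb E e_y^2\lesssim\theta$.

If $a=f(y)$, $b=f(z)$ and $f(y+z)\ne a+b$, the triangle inequality gives
$$\|(N^y_a-N^{y+z}_{a+b})N^z_b\sqrt\rho\|_2\ge1-e_y-2e_z-e_{y+z}.$$
As $\operatorname{tr}\rho D_2\le\theta$, additivity of $f$ fails with probability $O(\theta)$. Likewise, $\operatorname{tr}\rho D_3\le\theta$ shows that $|f(y)|\ne|y|$ with probability $O(\theta)$.

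By the Blum–Luby–Rubinfeld theorem [17], a map between finite abelian groups that violates additivity on a fraction $t$ of pairs differs from a homomorphism on a fraction $O(t)$ of points. So there is a linear map $M$ with $f(y)=My$ and $|My|=|y|$, except with probability $O(\theta)$.

Consider the trilinear form $T(y_1,y_2,y_3)=|y_1\wedge y_2\wedge y_3|\bmod2$. We have
$$4|y_1\wedge y_2\wedge y_3|=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|-1}\Big|\sum_{i\in I}y_i\Big| .$$
Thus $M$ preserves $T$ on all but a fraction $O(\theta)$ of triples. A nonzero trilinear form over $\mathbb F_2$ is nonzero on at least $1/8$ of all triples. Hence $M$ preserves $T$ identically.

It follows that $M$ is injective, hence invertible, and that its columns have pairwise disjoint supports. So $M$ is a permutation $\pi$. Assigning all of $Q$ to $\pi$ gives $\operatorname{err}(Q)\lesssim\theta\operatorname{tr}Q$. ∎

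The last lemma turns overlapping pieces into a partition of the identity while controlling $\mathcal E$.

**Lemma 9.** *Given operators $T_1,\dots,T_m$ on $\mathcal K$, put $R_i=(1+\sum_{j\le i}T_jT_j^*)^{-1}$ for $0\le i\le m$, and $R_{m+1}=0$. There are contractions $C_1,\dots,C_{m+1}:\mathcal K^{m+1}\to\mathcal K$ with*
$$C_iC_i^*=R_{i-1}-R_i,\qquad\sum_i\mathcal E(C_i)\le4\sum_i\mathcal E(T_i).$$

*Proof.* Define $F:\mathcal K^m\to\mathcal K\oplus\mathcal K^m$ by $Fx=(\sum_iT_ix_i,\,x)$. Its pseudoinverse $F^+$ is a contraction. Let $V_i$ be the sum of the first $i$ summands of $\mathcal K^m$. Let $\Pi_i$ project onto $FV_i\ominus FV_{i-1}$, and let $\Pi_{m+1}$ project onto $(\operatorname{ran}F)^\perp$.

Define $C_i$ as $\Pi_i$ followed by projection to the first summand $\mathcal K$. With $T=(T_1,\dots,T_i)$, the upper left block of $\Pi_1+\dots+\Pi_i$ is $T(1+T^*T)^{-1}T^*=1-R_i$. This proves the first claim.

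Since $u$ preserves each $V_i$, we have $\Pi_ju\Pi_i=\Pi_j[u,F]F^+\Pi_i$ for $j>i$. Hence
$$\sum_i\|[u,C_i]\|_2^2\le\sum_i\|[u,\Pi_i]\|_2^2=4\sum_{j>i}\|\Pi_ju\Pi_i\|_2^2\le4\|[u,F]\|_2^2=4\sum_i\|[u,T_i]\|_2^2 .\qquad∎$$

For $i\le m$ we also have the resolvent identity
$$R_{i-1}-R_i=R_{i-1}T_i\,(1+T_i^*R_{i-1}T_i)^{-1}\,T_i^*R_{i-1}.\tag{9}$$

*Proof of Proposition 3.* Fix $0<\alpha\le\gamma$ and $\ell=\lceil\log(1/\alpha)\rceil$. We first prove that every projection $P_0$, of rank $r$, satisfies
$$\operatorname{err}(P_0)\lesssim\alpha^{1/3}r+\alpha^{-1}\mathcal E(P_0)+\ell\alpha^{-2}\operatorname{tr}P_0D^{(\ell)}.\tag{10}$$
Put $\Omega=\frac12\mathbb E|[u,P_0]|^2$, so that $\operatorname{tr}\Omega=\mathcal E(P_0)$. Define
$$W=\ell\alpha^{-2}D^{(\ell)}+\alpha^{-1}\Phi^\ell(\Omega)\ \ge D .$$

**The greedy cover.** Start with $S_0=0$, and write $G_i=\mathbf 1[S_i\ge1]$. Call a projection $P\le P_0$ *admissible at step $i$* if
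$$\mathcal E(P)+\operatorname{tr}P(W+G_{i-1})<\gamma\operatorname{tr}P .$$
If there is none, stop. Otherwise choose an admissible $P_i$ of least rank $r_i$, and set
$$X_i=\Phi^\ell P_i,\qquad h_i=(2X_i-1)_+,\qquad H_i=P_0h_i,\qquad S_i=S_{i-1}+H_iH_i^* .$$

We have $\operatorname{tr}X_i=r_i$ and $h_i^2\le X_i\le1$. For $P_i$, the quantity $e$ in Lemma 7 is at most $\alpha r_i$. That lemma and (i) therefore give
$$\operatorname{rank}H_i<2r_i,\qquad\|H_i\|_2^2\le r_i,\qquad\|H_i-P_i\|_2^2\le80\gamma r_i=r_i/5,$$
and
$$\mathcal E(H_i)\le2\operatorname{tr}\Omega h_i^2+2\mathcal E(h_i)\le2\operatorname{tr}P_i\Phi^\ell(\Omega)+8\mathcal E(X_i)\lesssim\alpha r_i .$$

Apply (9) with $T_i=H_i$. At step $i$, the trace of $(1+S_i)^{-1}$ decreases by at least
$$\tfrac12\|(1+S_{i-1})^{-1}H_i\|_2^2\ge\tfrac18\|(1-G_{i-1})H_i\|_2^2\ge\tfrac18\Big(\sqrt{1-\gamma}-\sqrt{1/5}\Big)^2r_i\ge\frac{r_i}{32}.$$
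All $S_i$ are supported under $P_0$, so the total decrease is at most $r$. The process thus stops after some number $m$ of steps, and $\sum_ir_i\le32r$.

**The partition.** Put $L=\alpha^{-1/3}$ and apply Lemma 9 with $T_i=\sqrt L\,H_i$. For $i\le m$, the resolvent $R_i=(1+LS_i)^{-1}$ is the identity on the complement of $P_0$. After replacing $C_{m+1}$ by $P_0C_{m+1}$, we have
$$\sum_{i=1}^{m+1}C_iC_i^*=P_0,\qquad\sum_{i=1}^{m+1}\mathcal E(C_i)\lesssim L\alpha r+\mathcal E(P_0).$$
Since $\|G_iR_i\|\le1/L$, identity (9) gives
$$\sum_{i=1}^{m+1}\operatorname{tr}G_{i-1}C_iC_i^*\le\sum_{i=1}^mL\|G_{i-1}R_{i-1}H_i\|_2^2+\frac rL\le\frac{33r}{L}.$$

Let $Q$ be a level projection of $C_iC_i^*$. If $i\le m$, then $\operatorname{rank}Q<2r_i$ by (9). By minimality of $r_i$, no subprojection of $Q$ of at most half its rank is admissible at step $i$. If $i=m+1$, no projection is admissible at all. In both cases Lemma 8 applies with the operator $W+G_{i-1}$.

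Integrate over the levels using (ii), sum over $i$, and apply Cauchy–Schwarz. This gives
$$\operatorname{err}(P_0)\lesssim\sqrt{r\,(L\alpha r+\mathcal E(P_0))}+\frac rL+\operatorname{tr}P_0W,$$
which implies (10).

**General states.** The Powers–Størmer inequality $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$ [18] gives $\mathcal E(\sqrt\sigma)\le\beta$. Moreover, $\|\Phi^j\sigma-\sigma\|_1\le j\beta$ and $\|D\|\le9$, so $\operatorname{tr}\sigma D^{(\ell)}\lesssim\ell^2\beta$.

Apply (10) to the level projections of $\sigma$ and integrate, using (ii) with $C=\sqrt\sigma$. We obtain
$$\operatorname{err}(\sigma)\lesssim\alpha^{1/3}+\alpha^{-1}\beta^{1/2}+\ell^3\alpha^{-2}\beta .$$
If $\beta^{3/8}\le\gamma$, the choice $\alpha=\beta^{3/8}$ proves the proposition. Otherwise it follows from $\operatorname{err}(\sigma)\le1$. ∎
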